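\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\title{The Label Complexity of High-Recall Review:\\[4pt]
Chance Coverage and the Optimality of Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A high-recall review has to find nearly all the relevant items in a corpus, and
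then to certify that it has done so. With $N$ items and a tolerance of $m$
misses, certification takes on the order of $N/m$ labels. We characterise the
cost of finding the items, for every corpus and every class of candidate
generators, when labels may be chosen adaptively and some generator in the class
includes all the relevant items. The answer can be computed without labels. Let
$W(t)$ be the expected largest number of items, among about $t$ drawn at random,
that a single generator includes. The least $K$ such that $KN/m'$ labels suffice
at every tolerance $m'\le m$ equals $\sup\{W(t)^2/t: W(t)\le 2m\}$, up to a
factor of order $\log^2 m$. This factor is best possible, and it reduces to a
constant when $W$ follows a power law with exponent other than $1/2$. The same
ratio governs design at a prescribed review burden in the population model, as
the missed mass tends to zero. The upper bounds are attained by a cascade that
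samples from a shrinking sequence of candidate pools. The cascade tolerates
misspecification, runs in polynomial time for unions of detectors under a cost
constraint, and can save a polynomial factor over every design based on a
uniform sample.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A high-recall pipeline spends labels twice. It first locates the relevant items,
usually by fitting a candidate generator and reviewing what the generator
includes. It then shows that little was left behind. Anthony and Salehzadeh
Nobari~\cite{AS} determined the price of the second step in the zero-miss
regime: ruling out $m$ missed items in an excluded pool of size $N_0$ takes
$\Theta(N_0/m)$ labels, however adaptive the audit. For the first step they give
upper bounds, in terms of cardinality or VC dimension, for a design sample drawn
from the whole population.

Those bounds can exceed the cost of the audit by an arbitrary factor. They leave
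open, for design, the two questions that were answered for certification. How
many labels are needed, and where should they be drawn?

We address both questions for an arbitrary class on an arbitrary corpus. Draw
some items at random, without labelling them, and count how many of them one
generator in the class can include. We call the expected count the \emph{chance
coverage}. If it grows more slowly than the square root of the number of draws,
then finding the relevant items costs about as much as one audit. If it grows
faster, the squared ratio of the two is the cost, measured in audits.

\subsection{Motivating examples}

\paragraph{Protocols for technology-assisted review.}
One protocol trains a classifier on a random sample and reviews what it selects.
Another repeatedly labels items that currently look relevant and retrains.
Experiments favour the second~\cite{CG}. Our results quantify what feedback can
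save, and give a feedback protocol that comes within logarithmic factors of the
best possible overhead.

\paragraph{Unions of detectors.}
Generators are often assembled from keyword rules or embedding neighbourhoods,
subject to a limit on their number or total cost. The difficulty then depends on
how the detectors overlap on the corpus at hand. Chance coverage measures this,
and linear programming estimates it to within a constant factor before any item
is labelled.

\subsection{Contributions}
Write $W(t)$ for the chance coverage of about $t$ random items, and $Q(m)$ for
the number of labels needed to find all but $m$ relevant items in expectation.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Label complexity in a finite corpus:}
For every corpus and class, and every $m\ge1$ below half the size of the largest
generator,
\[
\frac{\Gamma_m}{4e}\le\sup_{0<m'\le m}\frac{Q(m')}{N/m'}
\le 3(8+\log_2m)^2\,\Gamma_m,
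\qquad
\Gamma_m=\sup_{t:\,W(t)\le2m}\frac{W(t)^2}{t}
\]
(Theorem~\ref{thm:finite}). The lower bound covers all adaptive randomised
procedures. The squared logarithm cannot be improved
(Proposition~\ref{prop:sharp}).

\item \textbf{Label complexity at a prescribed burden:}
In the population model, the same ratio $W(t)^2/t$ determines the coefficient of
$1/n$ in the minimax missed mass, up to a squared logarithm and an arbitrarily
small relative change in the burden (Theorem~\ref{thm:population}).
\end{enumerate}
Three further results concern the procedure that attains these bounds.
\begin{enumerate}[leftmargin=2em,resume]
\item A guarantee when no generator covers the relevant items
(Theorem~\ref{thm:cascade}).
\item Certification of its output, and a polynomial-time implementation for
unions under cardinality or cost constraints, a question raised in~\cite{AS}
(Section~\ref{sec:use}).
\item A worked example with a transition at half the ambient dimension
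(Section~\ref{sec:example}).
\end{enumerate}

\subsection{Relation to existing work}

Design from an i.i.d.\ sample is studied as Neyman--Pearson classification and
minimum-volume set estimation~\cite{SN05,SN06,KK}. It is also a form of list
learning, whose sample complexity was recently determined by
Pabbaraju~\cite{Pabbaraju}. In none of these does the learner choose the items
to be labelled. General results on active learning~\cite{Dasgupta,HY,MZB} allow
that choice, but aim at small classification error, and their general upper
bounds scale with VC dimension. Here the relevant set may be any subset of a
generator, so the possible labellings have VC dimension as large as the largest
generator. Active search and active covering~\cite{Garnett,JR} share our
objective, under a Bayesian prior or geometric conditions. We know of no earlier
characterisation of the adaptive problem that applies to each class and corpus
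separately. The closest analogue in form is the squared Gaussian width in
combinatorial pure exploration~\cite{KJKJ}.

Several ingredients are borrowed. Sampling from successively smaller regions is
familiar from adaptive regression and sensing~\cite{CWN,HCN}. Our rule for one
stage adapts random playout from online learning~\cite{AWY,RSS}. A Poisson
number of artificial examples is used in~\cite{HHSY} against smoothed
adversaries, whereas the relevant items here are unrestricted. The averaging
step is the usual online-to-batch conversion~\cite{CCG}. In a finite corpus, $W$
is the expected supremum of a selector process~\cite{Talagrand}, and our lower
bound combines a first-moment estimate of the kind used there with Kraft's
inequality. The two bounds are related in the way that Dudley's entropy sum is
related to Sudakov's minoration.

\section{Problem setup}
\label{sec:setup}

\subsection{Population and finite-corpus models}

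Items belong to a standard Borel probability space $(\cX,P)$. In the
\emph{population model}, $P$ has no atoms. In the \emph{finite-corpus model},
$P$ is uniform on $N$ items. An unknown measurable function
$\varphi^\star:\cX\to\{0,1\}$ marks the relevant items. A candidate generator is
a measurable function $g:\cX\to[0,1]$, where $g(x)$ is the probability that $x$
is sent for review. Following~\cite{AS}, its burden and missed mass are
\[
B(g)=\int g\,dP,\qquad r(g)=\int\varphi^\star(1-g)\,dP .
\]

Let $\cH$ be a non-empty countable class of $\{0,1\}$-valued generators, which
we identify with sets. A labelling is \emph{admissible} if $\varphi^\star\le h$
for some $h\in\cH$. This is the realisability condition of the design bounds
in~\cite{AS}. It says nothing about which items of $h$ are relevant.

\subsection{Design model}

A procedure knows $P$ and $\cH$. It requests labels one at a time, choosing each
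item from the earlier answers and a random seed. It then stops and returns a
generator $g$, which need not belong to $\cH$. A relevant item that has been
labelled counts as found. If $D$ is the set of labelled items, the \emph{loss}
is therefore
\[
\int_{\cX\setminus D}\varphi^\star(1-g)\,dP .
\]
In the population model this equals $r(g)$.

For real $n>0$, let $\cR_n(\beta)$ be the minimax expected loss over admissible
labellings, among procedures whose expected number of labels is at most $n$ and
whose expected burden is at most $\beta$ under every such labelling.

In a finite corpus we can also count review as labelling. Let $Q(m)$ be the
infimum of those $n$ for which some procedure, under every admissible labelling,
requests at most $n$ labels and leaves at most $m$ relevant items unlabelled,
both in expectation. This is the total effort of design and review.

\subsection{Chance coverage}

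For a finitely supported function $F:\cX\to[0,1]$, put
\[
V(F)=\sup_{h\in\cH}\sum_x h(x)F(x).
\]
Draw $U_1,\ldots,U_\tau$ independently from $P$, where $\tau$ is an independent
Poisson variable of mean $t$. Let $\Pi_t$ be the indicator of the set of items
drawn, so that repeated items count once.

\begin{definition}[Chance coverage]
The chance coverage of $\cH$ is $W(t)=\E V(\Pi_t)$. With $\sup\varnothing=0$,
define
\[
T(s)=\sup\{t>0:W(t)>st\},\qquad
\Gamma(\beta)=\sup\{W(t)^2/t:\ t>0,\ W(t)>\beta t\}.
\]
\end{definition}

Thus $T(s)$ is the number of draws beyond which the best generator includes at
most a fraction $s$ of them on average. Since $0\le W(t+u)-W(t)\le u$ for
$u\ge0$, the function $W$ is continuous and non-decreasing. Keeping each draw
with probability $\theta$ shows that $W(\theta t)\ge\theta W(t)$, so $W(t)/t$ is
non-increasing. Hence $W(t)>st$ whenever $0<t<T(s)$, and
\begin{equation}
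\label{eq:TG}
s^2T(s)\le\Gamma(\beta)\qquad\text{for all }s\ge\beta .
\end{equation}

\section{Cascade design}
\label{sec:cascade}

The results of this section hold in both models. They also hold when the members
of $\cH$ take values in $[0,1]$, which we use in Section~\ref{sec:use}.

\subsection{One stage}

Fix $t>0$ and $\kappa\in(0,1]$. Writing $\vee$ for the pointwise maximum and
$\one_x$ for the indicator of $\{x\}$, define
\[
\Phi(F)=\E V(F\vee\Pi_t),\qquad
a_F(x)=\Phi(F\vee\one_x)-\Phi(F),\qquad
g_F=\min\{1,a_F/\kappa\}.
\]
Note that $0\le a_F\le1$. The \emph{decoy rule} starts from $F=0$ and always
proposes $g_F$. When it is shown a new relevant item $x$, it changes $F(x)$ from
$0$ to $1-(1-\kappa)g_F(x)$.

The main case is $\kappa=1$. The rule then mixes the relevant items seen so far
with random decoys, finds the generators that include the most items of the
mixture, and includes a further item if any of those generators does. Smaller
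values of $\kappa$ are needed only under misspecification.

\begin{lemma}[Burden and misses of the decoy rule]
\label{lem:decoy}
For every $F$, we have $B(g_F)\le W(t)/(\kappa t)$. If the rule is shown
distinct items $x_1,\ldots,x_k$, and $g_i$ is its proposal just before $x_i$,
then for every $h\in\cH$,
\begin{equation}
\label{eq:regret}
\sum_{i=1}^k\bigl[h(1-g_i)-\kappa(1-h)g_i\bigr](x_i)\le W(t).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_t^{-i}$ be the indicator of the draws other than the $i$th. The
identity $j\,\mathbb P(\tau=j)=t\,\mathbb P(\tau=j-1)$ and exchangeability give
Mecke's formula
\[
t\int a_F\,dP
=\E\sum_{i=1}^{\tau}\bigl[V(F\vee\Pi_t)-V(F\vee\Pi_t^{-i})\bigr].
\]
Fix the draws, and choose $h$ within $\eta>0$ of the supremum in
$V(F\vee\Pi_t)$. The $i$th term is zero if the item $U_i$ was drawn more than
once. Otherwise it is at most $h(U_i)+\eta$, because the same $h$ may be used in
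$V(F\vee\Pi_t^{-i})$. The sum is thus at most $V(\Pi_t)+\tau\eta$. Letting
$\eta\downarrow0$ gives $t\int a_F\,dP\le W(t)$, and the burden bound follows.

Let $F_i$ be the weight function after $x_i$, and put
$\omega_i=1-(1-\kappa)g_i(x_i)$. The function $\Phi$ is monotone, and raising
one weight by $\omega_i$ raises it by at most $\omega_i$. Therefore
\[
\Phi(F_i)-\Phi(F_{i-1})\le\min\{a_{F_{i-1}}(x_i),\,\omega_i\}\le\kappa g_i(x_i).
\]
For the last inequality, the first entry of the minimum equals $\kappa g_i(x_i)$
when $g_i(x_i)<1$, and the second does when $g_i(x_i)=1$. Summing, and using
$\Phi(0)=W(t)$, we obtain
\[
\sum_i\omega_ih(x_i)\le\Phi(F_k)\le W(t)+\kappa\sum_ig_i(x_i),
\]
which rearranges to \eqref{eq:regret}.
\end{proof}

\subsection{The cascade}

Fix a target burden $\beta\in(0,1)$ and a label budget $n>0$. Put
\[
J=\lceil\log_2(1/\beta)\rceil,\qquad s_j=2^{J-j}\beta\quad(0\le j\le J).
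\]
For $1\le j\le J$, choose $t_j>0$ with $W(t_j)\le s_jt_j$. Any $t_j>T(s_j)$ will
do. Set
\[
S=\sum_{j=1}^Js_j\sqrt{t_j},\qquad n_j=\bigl\lfloor ns_j\sqrt{t_j}/S\bigr\rfloor .
\]
Let $\kappa_j=\kappa$ for $j<J$ and $\kappa_J=1$. Starting from $g^{(0)}=1$,
stage $j$ proceeds as follows.
\begin{enumerate}[leftmargin=2em]
\item Label $n_j$ independent draws from the current pool, that is, from the
distribution $g^{(j-1)}\,dP/B(g^{(j-1)})$.
\item Run a fresh copy of the decoy rule, with parameters $t_j$ and $\kappa_j$,
on the distinct relevant items drawn. Let $\bar g_j$ be the average of its
proposals after $0,1,\ldots,n_j$ draws.
\item Shrink the pool to $g^{(j)}=g^{(j-1)}\bar g_j$.
\end{enumerate}
If the current pool has zero burden, take $\bar g_j=0$ without sampling. The
output is $g^{(J)}$.

\begin{theorem}[Cascade bound]
\label{thm:cascade}
The cascade uses at most $n$ labels and returns a generator of burden at most
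$\beta$. For every labelling, admissible or not, its expected loss is at most
\[
\bigl(1+(J-1)\kappa\bigr)\inf_{h\in\cH}r(h)+\frac{2S^2}{\kappa n}.
\]
In particular, with $\Sigma(\beta)=\sum_{j=1}^Js_j\sqrt{T(s_j)}$,
\begin{equation}
\label{eq:upper}
n\,\cR_n(\beta)\le2\,\Sigma(\beta)^2\le2J^2\,\Gamma(\beta).
\end{equation}
\end{theorem}

\begin{proof}
We have $\sum_jn_j\le n$. Lemma~\ref{lem:decoy} gives
$B(g^{(j)})\le B(\bar g_j)\le s_j/\kappa_j$. Thus $B(g^{(J)})\le\beta$ and,
since $s_0\ge1$, we have $B(g^{(j-1)})\le2s_j/\kappa$ for $1\le j\le J$.

Fix $h\in\cH$ and write $\nu(f)=\int\varphi^\star f\,dP$. Consider stage $j$,
conditionally on the earlier stages, and suppose that its pool has positive
burden. For the analysis, add one further draw, and raise each proposal to $1$
on the relevant items already seen in this stage. Let $\tilde g_j$ be the
average of the $n_j+1$ raised proposals. It agrees with $\bar g_j$ outside the
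labelled set $D$.

With the raised proposals, a repeated relevant item contributes a non-positive
term to \eqref{eq:regret}. That inequality therefore holds with the sum taken
over all the relevant draws. Each proposal is independent of the next draw, so
taking expectations gives
\begin{equation}
\label{eq:stage}
\E\,\nu\Bigl(g^{(j-1)}\bigl[h(1-\tilde g_j)-\kappa_j(1-h)\tilde g_j\bigr]\Bigr)
\le\frac{W(t_j)\,\E B(g^{(j-1)})}{n_j+1}
\le\frac{2s_j^2t_j}{\kappa(n_j+1)}=:e_j .
\end{equation}
A pool of zero burden contributes nothing to the left side, and there we set
$\tilde g_j=0$. For $j<J$ and for $j=J$ respectively, \eqref{eq:stage} yields
\[
\E\,\nu\bigl(hg^{(j-1)}(1-\tilde g_j)\bigr)\le\kappa r(h)+e_j,\qquad
\E\,\nu\bigl(g^{(J-1)}(1-\tilde g_J)\bigr)\le\E\,\nu\bigl(g^{(J-1)}(1-h)\bigr)+e_J .
\]
Outside $D$, telescoping gives
\[
1-g^{(J)}=(1-h)(1-g^{(J-1)})+\sum_{j<J}hg^{(j-1)}(1-\tilde g_j)
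+g^{(J-1)}(1-\tilde g_J),
\]
and the right side is non-negative on $D$ as well. The expected loss is
therefore at most $r(h)+(J-1)\kappa r(h)+\sum_je_j$. Finally,
$n_j+1\ge ns_j\sqrt{t_j}/S$ implies $\sum_je_j\le2S^2/(\kappa n)$.

For \eqref{eq:upper}, take $\kappa=1$, let $t_j\downarrow T(s_j)$, and use
\eqref{eq:TG}. The claim is trivial if $T(\beta)=\infty$.
\end{proof}

\begin{remark}[Misspecification]
For $\eta\in(0,1]$, the choice $\kappa=\eta/J$ gives expected loss at most
$(1+\eta)\inf_hr(h)+2JS^2/(\eta n)$. Competing with the best generator to within
a fixed factor thus costs one further logarithm.
\end{remark}

\section{Optimality of cascade design}
\label{sec:optimal}

\subsection{A lower bound for adaptive procedures}

The random items that served as decoys also provide the hard labelling. We
declare relevant as many of them as one generator can include.

Let $\cA=\{A_i\}$ be a finite family of disjoint measurable \emph{blocks}, each
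of mass $w>0$. Call a block \emph{marked} if it contains one of the draws that
define $\Pi_t$. Let $W_\cA(t)$ be the expected largest number of marked blocks
contained in a single $h\in\cH$. In a finite corpus, taking single items as
blocks gives $w=1/N$ and $W_\cA=W$.

\begin{theorem}[Lower bound on missed mass]
\label{thm:lower}
Let $t>0$ and $\beta\in[0,1)$. For every $\lambda\in(0,1]$,
\begin{equation}
\label{eq:lower}
\cR_n(\beta)\ge w\Bigl[W_\cA(t)-(1+\lambda)\beta t-\frac{e^\lambda}{\lambda}\,nwt\Bigr].
\end{equation}
If $\beta>0$, then every procedure of expected burden at most $\beta$ whose
labelled items are $n$ independent draws from $P$ has worst-case expected loss
at least
\begin{equation}
\label{eq:lowerunif}
w\Bigl[W_\cA(t)\bigl(1-nw\log(e/\beta)\bigr)-(2+nw)\beta t\Bigr].
\end{equation}
\end{theorem}

\begin{proof}
Let $\xi_i$ indicate that $A_i$ is marked. The $\xi_i$ are independent, with
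common mean $p=1-e^{-tw}\le tw$. Choose, as a function of $\xi$, a generator
that contains the largest number of marked blocks, and let the relevant set be
the union of those marked blocks. This labelling is admissible, and it has
$W_\cA(t)$ relevant blocks on average.

Fix the seed of the procedure. Only the first label requested in each block is
informative, so a run is determined by the binary string $\sigma$ of answers to
those requests. The strings of complete runs form a prefix-free set. For such a
string, let $d_\sigma$ be its length, $I_\sigma$ the set of blocks answered $1$,
and $g_\sigma$ the returned generator. Put
\[
K_\sigma=|I_\sigma|,\qquad
g_{\sigma,i}=\frac1w\int_{A_i}g_\sigma\,dP,\qquad
Z_\sigma=\sum_{i\notin I_\sigma}\xi_i\,g_{\sigma,i}.
\]
Write $K$ and $Z$ for the values at the realised string. A relevant block
outside $I_\sigma$ contains no labelled item, and contributes
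$w(1-g_{\sigma,i})$ to the loss. Hence
\begin{equation}
\label{eq:loss}
\E[\text{loss}]\ge w\bigl(W_\cA(t)-\E K-\E Z\bigr).
\end{equation}

For $z>0$, define
\[
\Psi_\sigma=z^{K_\sigma}(1+pz)^{-d_\sigma}
\exp\bigl\{\lambda Z_\sigma-(e^\lambda-1)\,tB(g_\sigma)\bigr\}.
\]
For a fixed $\sigma$, the exponential factor has mean at most $1$, because
$\E e^{\lambda\xi_ig_{\sigma,i}}\le\exp\{p(e^\lambda-1)g_{\sigma,i}\}$ and
$p\sum_ig_{\sigma,i}\le tB(g_\sigma)$. The run can produce $\sigma$ only if
every block in $I_\sigma$ is marked. That event has probability $p^{K_\sigma}$
and is independent of $Z_\sigma$. The value $\Psi$ at the realised string
therefore satisfies
\[
\E\Psi\le\sum_\sigma(pz)^{K_\sigma}(1+pz)^{-d_\sigma}\le1 .
\]
The last inequality holds because the summands are the probabilities that a
sequence of coin tosses with bias $pz/(1+pz)$ begins with $\sigma$, and these
events are disjoint. Jensen's inequality gives $\E\log\Psi\le0$. Averaging over
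the seed, and using $\log(1+pz)\le zwt$, we obtain
\begin{equation}
\label{eq:kraft}
(\log z)\,\E K+\lambda\,\E Z\le znwt+(e^\lambda-1)\beta t .
\end{equation}

Take $z=e^\lambda$ and use $e^\lambda-1\le\lambda(1+\lambda)$. Then
\eqref{eq:loss} and \eqref{eq:kraft} give \eqref{eq:lower}. Under independent
sampling from $P$, each relevant block is sampled with probability at most $nw$,
so $\E K\le nwW_\cA(t)$. The choices $z=\beta$ and $\lambda=1$ then give
\eqref{eq:lowerunif}.
\end{proof}

\subsection{The finite-corpus characterisation}

In a finite corpus with a non-empty generator, $W$ is analytic and increases
from $0$ to $\max_h|h|$, so it is strictly increasing. For $0<2m<\max_h|h|$,
define $t_m$ by $W(t_m)=2m$, and put
\[
\Gamma_m=\sup_{0<t\le t_m}W(t)^2/t,\qquad \log_2^+m=\max\{0,\log_2m\}.
\]

\begin{theorem}[Label complexity of high-recall review]
\label{thm:finite}
For every finite corpus, every class $\cH$ and every $m$ with
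$0<2m<\max_h|h|$,
\begin{equation}
\label{eq:pointwise}
\frac1{4e}\,\frac{W(t_m)^2}{t_m}\le\frac{Q(m)}{N/m}\le3(8+\log_2^+m)^2\,\Gamma_m .
\end{equation}
Consequently,
\begin{equation}
\label{eq:main}
\frac{\Gamma_m}{4e}\le\sup_{0<m'\le m}\frac{Q(m')}{N/m'}
\le3(8+\log_2^+m)^2\,\Gamma_m .
\end{equation}
Moreover, the following hold for $a\in(0,1)$ and $\Lambda\ge1$, with implied
constants depending only on $a$ and $\Lambda$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $a<1/2$ and $W(t)\le\Lambda t^a$ for all $t\le t_m$, then $Q(m)=O(N/m)$.
\item If $a>1/2$ and $W(t)\le\Lambda(t/t_m)^aW(t_m)$ for all $t\le t_m$, then
$Q(m)=\Theta(Nm/t_m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Lower bound.}
A procedure in the definition of $Q(m)$ may be taken to return $g=0$, and then
has expected loss at most $m/N$. Apply \eqref{eq:lower} with single items as
blocks, $\beta=0$, $\lambda=1$ and $t=t_m$. This gives $m\ge2m-ent_m/N$, so
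$Q(m)\ge Nm/(et_m)$. This is the left inequality in \eqref{eq:pointwise}.

\textbf{Upper bound.}
Let $\beta=W(t_m)/t_m<1$. For $s\ge\beta$ we have $T(s)\le t_m$, and hence
\begin{equation}
\label{eq:twobounds}
s^2T(s)\le\Gamma_m,\qquad sT(s)\le2m .
\end{equation}
Run the cascade with $\kappa=1$ and $n=2S^2N/m$. Then label each item $x$ with
probability $g^{(J)}(x)$. By Theorem~\ref{thm:cascade}, at most $m$ relevant
items remain unlabelled in expectation. Letting $t_j\downarrow T(s_j)$, we find
\begin{equation}
\label{eq:Qupper}
Q(m)\le\frac{2N\Sigma(\beta)^2}{m}+N\beta
=\frac Nm\Bigl(2\Sigma(\beta)^2+\frac{W(t_m)^2}{2t_m}\Bigr).
\end{equation}

To bound $\Sigma(\beta)$, let $u$ be the mass of the union of all generators in
$\cH$. Then $1-e^{-ut}\le W(t)\le ut$. It follows that $T(s)=0$ for $s\ge u$.
Taking $t=\min\{1,m\}/u$, which is at most $t_m$, also gives
$\Gamma_m\ge u\min\{1,m\}/4$. At most $4+\log_2^+m$ of the $s_j$ therefore lie
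strictly between $\Gamma_m/(2m)$ and $u$. By \eqref{eq:twobounds}, each of these
contributes at most $\sqrt{\Gamma_m}$ to $\Sigma(\beta)$. Each smaller $s_j$
contributes at most $\sqrt{2ms_j}$, and these terms form a geometric series with
sum less than $4\sqrt{\Gamma_m}$. Thus
$\Sigma(\beta)\le(8+\log_2^+m)\sqrt{\Gamma_m}$, which proves
\eqref{eq:pointwise}.

Every $t\in(0,t_m]$ equals $t_{m'}$ for some $m'\le m$, and the right side of
\eqref{eq:pointwise} is non-decreasing in $m$. Taking suprema gives
\eqref{eq:main}.

\textbf{Power laws.}
Put $\alpha=1/(2-2a)$. In case (i), $\sqrt{T(s)}\le(\Lambda/s)^\alpha$ for
$s\ge\beta$, and $\alpha<1$, so $\Sigma(\beta)=O(1)$. Also
$W(t_m)^2/t_m\le\min\{t_m,\Lambda^2t_m^{2a-1}\}\le\Lambda^2$. In case (ii),
$\sqrt{T(s)}\le\sqrt{t_m}\,(\Lambda\beta/s)^\alpha$ for $s\ge\beta$, and
$\alpha>1$, so $\Sigma(\beta)^2=O(\beta^2t_m)=O(m^2/t_m)$. Both claims now
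follow from \eqref{eq:Qupper} and the lower bound.
\end{proof}

\subsection{The population characterisation}

In the population model a block can have any small mass. One target can
therefore be tested against every scale $t$, and no supremum over targets is
needed. Let $\cR_n^{\mathrm{unif}}(\beta)$ be the minimax loss when the labelled
items must be $n$ independent draws from $P$.

\begin{theorem}[Label complexity at a prescribed burden]
\label{thm:population}
In the population model, for every class $\cH$, every $\beta\in(0,1)$ and every
$\gamma\in(0,1]$,
\[
\frac{\gamma^3}{256}\,\Gamma\bigl((1+\gamma)\beta\bigr)
\le\liminf_{n\to\infty}n\cR_n(\beta)\le\sup_{n}n\cR_n(\beta)
\le2\Sigma(\beta)^2\le2\lceil\log_2(1/\beta)\rceil^2\,\Gamma(\beta).
\]
For uniform sampling,
\[
\liminf_{n\to\infty}n\cR_n^{\mathrm{unif}}(\beta)\ge
\frac{\beta\,T(4\beta)}{4\log(e^2/\beta)} .
\]
\end{theorem}

\begin{proof}
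The upper bounds are \eqref{eq:upper}. Fix $t>0$. We first show that blocks of
mass $w$ can be chosen so that $W_\cA(t)\to W(t)$ as $w\to0$. Clearly
$W_\cA\le W$. By monotone convergence, there is a finite subclass $\cH'$ whose
chance coverage $W'(t)$ is arbitrarily close to $W(t)$. It partitions $\cX$ into
at most $2^{|\cH'|}$ cells. Since $P$ has no atoms, each cell can be cut into
blocks of mass $w$ and a remainder of mass less than $w$. Subtracting the
expected number of draws in remainders, and of pairs of draws sharing a block,
gives
\[
W_\cA(t)\ge W'(t)-2^{|\cH'|}tw-t^2w/2 ,
\]
as required.

Suppose that $W(t)>(1+\gamma)\beta t$. Then
$W(t)-(1+\gamma/2)\beta t\ge\gamma W(t)/4$. Apply \eqref{eq:lower} with
$\lambda=\gamma/2$, so that $e^\lambda/\lambda\le4/\gamma$, and with
$nw=\gamma^2W(t)/(32t)$. We obtain
\[
\liminf_nn\cR_n(\beta)\ge\frac{\gamma^2W(t)}{32t}
\Bigl(\frac{\gamma W(t)}4-\frac{\gamma W(t)}8\Bigr)
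=\frac{\gamma^3}{256}\,\frac{W(t)^2}{t}.
\]
Next suppose that $t<T(4\beta)$, so that $W(t)>4\beta t$. Apply
\eqref{eq:lowerunif} with $nw=1/(4\log(e^2/\beta))$. The bracket has limit at
least $W(t)\bigl(\tfrac12-nw\log(e^2/\beta)\bigr)=W(t)/4\ge\beta t$. Taking
suprema over $t$ completes both lower bounds.
\end{proof}

\begin{remark}[What adaptivity saves]
Suppose that $T(s)$ is of order $s^{-1/(1-a)}$ for small $s\ge\beta$, as happens
when $W(t)$ is of order $t^a$ over the corresponding range. For small $\beta$
and large $n$, the quantity $n\cR_n(\beta)$ is then of order $1$ if $a<1/2$, and
of order $\beta^{(1-2a)/(1-a)}$ if $a>1/2$. Under uniform sampling it is at
least of order $\beta^{-a/(1-a)}/\log(1/\beta)$. The saving is polynomial for
every such class, and it is nearly a factor $1/\beta$ when $a>1/2$.
\end{remark}

\subsection{Sharpness of the characterisation}

Statement \eqref{eq:main} contains a logarithmic factor and a supremum over
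tolerances. Neither can be dropped.

\begin{proposition}[The squared logarithm is necessary]
\label{prop:sharp}
For every integer $k\ge1$ there are a corpus and a class with
$\sup_tW(t)^2/t\le16$ and $Q(m)\ge\frac3{32}k^2N/m$ at $m=k4^{k-1}$.
\end{proposition}

\begin{proof}
Let $N\ge4^k(4m)^3$ be a power of $4$. For $j=1,\ldots,k$, take disjoint regions
of $N4^{-j}$ items. Split region $j$ into $4^j$ columns, and each column into
$L_j=N4^{-k-j}$ blocks of $4^{k-j}$ items. A generator consists of one block
from every column, and so has $k4^k=4m$ items.

A generator includes at most one draw for each of its blocks that is hit, plus
one for each pair of draws sharing a block. For $t\le16m^2$, this gives
\[
W(t)\le\sum_j\min\{t4^{-j},4^j\}+t^24^k/N\le\tfrac83\sqrt t+\sqrt t .
\]
For larger $t$, we have $W(t)\le4m\le\sqrt t$.

Let the relevant set be a uniformly random generator. Fix a column in region
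$j$, and condition on the seed and on the other columns. Until it hits the
relevant block, the procedure inspects the blocks of this column along a fixed
list, of length $b\le L_j$ say. It hits the block with probability $b/L_j$, and
spends at least $\sum_{i<b}(1-i/L_j)\ge b/2$ labels there in expectation. The
expected number of relevant items found in the column is therefore at most
$2\cdot4^{k-j}/L_j=2\cdot16^k/N$ times the expected number of labels spent in
it. Finding $3m$ items thus takes at least $3mN/(2\cdot16^k)=3k^2N/(32m)$
labels.
\end{proof}

\begin{remark}[A single tolerance can be easier]
\label{rem:crawl}
Let the items be the pairs from a set of $v\ge k^3$ vertices, and let a
generator consist of the pairs within some $k$ vertices, with $k\ge4$ even. Take
$m=k^2/8$. Any $k/2$ items lie in one generator, so $\Gamma_m=\Omega(k)$.
Nevertheless $Q(m)=O(N/m)$. Label $\lceil6N/m\rceil$ random items, and keep
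labelling all pairs at any vertex found in a relevant pair. The second step
costs at most $kv=O(N/m)$ labels, and finds every component of the relevant
graph that the sample hit. Components with at most $k/8$ vertices contain at
most $m/2$ items in total. There are at most eight others, and one with $y$
items contributes at most $ye^{-6y/m}\le m/16$ expected misses.
\end{remark}

\section{Certification and computation}
\label{sec:use}

The cascade uses only design labels, so its output can be certified by a
held-out audit in the manner of~\cite{AS}.

\begin{corollary}[Certified review]
Let $\delta\in(0,1)$. After the review of Theorem~\ref{thm:finite}, a further
$n_0=\lceil(N/m)\log(1/\delta)\rceil$ labels give an upper bound on the number
of missed items that has confidence $1-\delta$ under every labelling. Under an
admissible labelling, its expectation is at most $4m$.
\end{corollary}

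\begin{proof}
Let $N_0$ be the number of unreviewed items, and report $0$ if $N_0=0$.
Otherwise draw $n_0$ of them independently and uniformly, and let $K_0$ be the
number of relevant draws. Report $N_0U$, where
$U=\sup\{q:\mathbb P(\mathrm{Bin}(n_0,q)\le K_0)\ge\delta\}$ is the
Clopper--Pearson upper limit. This is the binomial excluded-pool certificate
of~\cite{AS}, and it is valid conditionally on the review. Markov's inequality
gives $\mathbb P(\mathrm{Bin}(n_0,q)\le k)\le e^{k-n_0q/2}$, so
$U\le2(K_0+\log(1/\delta))/n_0$. Under an admissible labelling,
$\E[N_0K_0/n_0]\le m$, and the claim follows.
\end{proof}

Now suppose that detectors $c_1,\ldots,c_M:\cX\to\{0,1\}$ on a finite corpus
have rational costs $b_i\in(0,1]$, and that $\cH$ consists of the unions of
total cost at most $1$. Equal costs give a cardinality constraint. Computing $V$
is then a maximum-coverage problem, which is NP-hard. The cascade can use a
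relaxation instead, at the price of a constant factor in labels and with no loss
of recall.

\begin{corollary}[Polynomial-time design for unions]
Given the numbers $t_j$ for this class, there is a procedure that uses at most
$n$ labels, solves $O(N(n+J))$ linear programs with $O(N+M)$ variables and
constraints, and has expected burden at most $5\beta$. Under every admissible
labelling, its expected loss is at most $50S^2/n$. It therefore attains the
upper bounds of Theorem~\ref{thm:finite} up to a constant factor.
\end{corollary}

\begin{proof}
Let $\widetilde\cH\supseteq\cH$ consist of the functions
$\min\{1,\sum_iz_ic_i\}$, for rational $z\in[0,1]^M$ with $\sum_ib_iz_i\le1$.
The corresponding $\widetilde V$ is the value of a linear program. We compare it
with $V$ by standard randomised rounding. Select detector $i$ independently with
probability $z_i$. Each item $x$ is then included with probability at least
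$(1-1/e)\min\{1,\sum_iz_ic_i(x)\}$. A selection of total cost $b$ splits
greedily into at most $2b+1$ unions of cost at most $1$, and $\E b\le1$. Hence
$(1-1/e)\widetilde V\le3V$, and so $\widetilde W\le5W$.

Run the cascade for $\widetilde\cH$ with $\kappa=1$ and the same $t_j$ and
$n_j$. In the proof of Theorem~\ref{thm:cascade}, the burden bounds are
multiplied by $5$ and the $e_j$ by $25$. Finally, replace each proposal $a_F$ by
\[
x\longmapsto\widetilde V(F\vee\Pi\vee\one_x)-\widetilde V(F\vee\Pi),
\]
where $\Pi$ is a fresh copy of $\Pi_{t_j}$. This takes $N+1$ linear programs.
The replacement has values in $[0,1]$ and conditional mean $a_F$, and for
$\kappa=1$ the updates of $F$ do not depend on the proposals. The burden bounds
therefore hold in expectation, and \eqref{eq:stage} is unaffected.
\end{proof}

\section{Worked example: relevant items near a surface}
\label{sec:example}

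Let $d=k+\ell$ with $k,\ell\ge1$, and let the corpus be the grid
$\{1/L,\ldots,1\}^d$, so that $N=L^d$. For each map $f:[0,1]^k\to[0,1]^\ell$
that is $1$-Lipschitz in the maximum norms, let $\cH$ contain the set of grid
points $(u,v)$ with $\|v-f(u)\|_\infty\le1/L$. The relevant items thus form an
arbitrary set lying along an unknown $k$-dimensional surface. Constants in this
section depend only on $k$ and $\ell$.

\paragraph{Chance coverage.}
For $1\le t\le N$, we claim that $W(t)=\Theta(t^{k/d})$. This is a grid version
of a known estimate~\cite{ADHT}. Put $\rho=t^{-1/d}$. The Lipschitz maps have a
$\rho$-net in the uniform norm of size $\exp(O(\rho^{-k}))$~\cite{KT}. Each
generator therefore lies in one of that many sets of mass at most
$(5\rho)^\ell$. Jensen's inequality and the Poisson moment generating function
give
\[
W(t)\le(e-1)t(5\rho)^\ell+O(\rho^{-k})=O(t^{k/d}).
\]

For the lower bound, consider cubes with $b=\lceil L\rho\rceil$ grid points on a
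side. Fix their position in the last $\ell$ coordinates, and take every other
position in each of the first $k$. This gives $M=\Theta(t^{k/d})$ cubes, each of
mass at least $1/t$. For an integer $1\le q\le b^k$, cut at least half of each
slice $\{v=\text{constant}\}$ of each cube into blocks of $q$ items. Any choice
of at most one block from each cube lies on the graph of a $1$-Lipschitz map, by
extending each coordinate. Hence $W_\cA(t)\ge(1-e^{-1/2})M\ge M/3$. The case
$q=1$ proves the claim.

\paragraph{Total effort.}
Let $2\le m\le cN^{k/d}$, for a small constant $c$. Then $t_m=\Theta(m^{d/k})$,
and Theorem~\ref{thm:finite} gives the following.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cc}
\hline
Dimension of the surface & Total labels $Q(m)$\\
\hline
$k<d/2$ & $O(N/m)$\\
$k=d/2$ & between $\Omega(N/m)$ and $O(N\log^2m/m)$\\
$k>d/2$ & $\Theta(Nm^{-\ell/k})$\\
\hline
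\end{tabular}
\end{center}
Below half the ambient dimension, finding the relevant items costs no more, in
order, than certifying that they have been found.

\paragraph{Comparison with a uniform design sample.}
Suppose instead that $n$ uniform draws are labelled and a single candidate set
is then reviewed. Use the blocks above with $t=m$ and $q=\lceil9m/M\rceil$,
which is at most $b^k$ when $c$ is small. Put $\beta=M/(27m)$. If the expected
burden is at most $\beta$ and $n\le N/(4q\log(e/\beta))$, then
\eqref{eq:lowerunif} gives at least $qM/6>m$ expected misses. Every such
protocol that meets the target therefore needs $\Omega(Nm^{-\ell/d}/\log m)$
labels in total. For a curve in the plane, ignoring logarithms, this is
$N/\sqrt m$, whereas the cascade uses $N/m$.

\section{Conclusion and future directions}
\label{sec:discussion}

The ratio $W(t)^2/t$ measures the cost of high-recall design in units of one
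audit. It also indicates where the labels should go. Stage $j$ of the cascade
samples from the pool left by the previous stage, and receives a share of the
budget proportional to $s_j\sqrt{t_j}$, which is essentially $W(t_j)/\sqrt{t_j}$.

\paragraph{Individual tolerances.}
In a finite corpus, \eqref{eq:main} characterises the worst overhead over all
tolerances up to $m$. It determines $Q(m)$ itself, up to the squared logarithm,
whenever $W(t_m)^2/t_m$ is comparable to $\Gamma_m$. At other tolerances,
following links between relevant items can beat the cascade bound, as in
Remark~\ref{rem:crawl}. We do not have a characterisation that accounts for such
procedures.

\paragraph{Further directions.}
The power of the logarithm in the case $k=d/2$ of the worked example remains
open. So does efficient design over unions that are constrained only by their
combined burden, with no limit on total cost. Our audit labels are noiseless,
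and false-positive labels would require a separate analysis.

\end{document}
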